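# Conditioning on Noise: How False Positives Rescue Sequential Screening in Ultrahigh Dimensional Poisson Regression

Claude

*Autonomous unpublished manuscript*

SUMMARY: Sequential conditioning builds each offset from the variables already selected, including those selected by mistake. We ask whether an offset made of pure noise can uncover active variables that marginal screening misses. With independent Gaussian covariates and many equal effects, it cannot in linear or logistic regression. In Poisson regression it can. Suppose that $s$ of $p$ covariates are active and that the linear predictor is Gaussian with variance $\tau^2$. Up to factors $e^{o(\tau^2)}$, marginal screening can need $e^{\tau^2}s\log p$ observations, while sequential conditioning with its usual stopping rule needs only $e^{\tau^2/4}s\log p$. The guarantee allows correlated designs and arbitrary distributions for the inactive covariates, and the exponent $1/4$ is sharp in this class. With Student $t$ noise covariates, the final model contains no active variable below this exponent. Just above it, the procedure first selects far more than $s$ noise variables and then finds every active one. We determine the exact exponent of the length of this initial run.

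Key words: conditional screening; count data; extended Bayesian information criterion; false positives; phase transition.

## 1. Introduction

When predictors far outnumber subjects, a common first step is to rank them by marginal association with the outcome (Fan and Lv, 2008; Fan and Song, 2010). Correlation among predictors can hide an active variable from such a ranking, and conditional screening repairs this by adjusting for variables known to matter (Barut et al., 2016). The sequential conditioning (SC) procedure of Zheng, Hong and Li (2020) needs no such knowledge. It turns the current fit into an offset, adds the best variable given that offset, and stops by the extended Bayesian information criterion (EBIC) of Chen and Chen (2008). If its early choices are wrong, SC therefore conditions on noise.

Several authors have studied wrong choices and spurious fit. Su (2018) located the first false selection of sequential procedures in linear models; Fletcher and Rangan (2012) showed that about $2s\log p$ high-precision linear measurements let orthogonal matching pursuit avoid false selections; Fan and Zhou (2016) quantified how well selected noise fits a null response; and Delaigle and Hall (2012) showed how heavy tails damage variable ranking. The closest work is that of Shalev-Shwartz et al. (2010), Zhang (2011) and Elenberg et al. (2018), who proved that greedy methods can make up for wrong choices by taking extra steps.

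These results leave three gaps. First, the guarantees with extra steps assume restricted smoothness, which the Poisson likelihood lacks. Second, the theory of SC assumes bounded covariates and bounded submodel coefficients, so it excludes the Gaussian designs on which Zheng et al. (2020) tested it. Third, the dependence on signal strength is not identified, although it is exponential for counts. Even with $d$ covariates and no selection, the recent excess risk bound of order $d/n$ of Lerasle and Roche (2026) requires $n\gtrsim e^{\tau^2}d$.

We ask a question that we have not found in this literature: *can conditioning on false positives be the reason that SC succeeds?* To isolate the effect, take independent covariates with effects of equal size, so that no variable hides another. The answer depends on the family. In Poisson regression, a few large counts dominate the marginal criterion, and noise variables win by matching them. Once in the offset, these variables absorb the large counts, much as dummy variables absorb outliers (She and Owen, 2011), and the active variables become visible.

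We make this precise in four steps. First, we prove a screening guarantee for SC at sample size $e^{\tau^2/4}s\log p$, up to lower-order factors. Second, we show that marginal screening, and hence the first step of SC, fails at exponentially larger sample sizes. Third, we give matching lower bounds for the exponent $1/4$ and for the trade-off between sample size and number of steps. Finally, we show that no rescue occurs in linear or logistic regression.

Section 2 describes the procedure, Section 3 states the results, Section 4 works out two examples, and Section 5 discusses what remains open. All proofs are in the Supporting Information that follows the references.

## 2. Sequential Conditioning for Count Data

Let $(\mathbf X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(\mathbf X,Y)$, with $\mathbf X\in\mathbb R^p$ and
$$Y_i\mid \mathbf X_i\sim\text{Poisson}(\mu_i^*),\qquad \mu_i^*=e^{\theta_i},\qquad\theta_i=\mathbf X_i^{\mathrm T}\boldsymbol\beta .$$
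Put $\mathcal M=\{j:\beta_j\ne0\}$, $s=|\mathcal M|$ and $\tau^2=\operatorname{var}(\theta_i)$. All of these may vary with $n$. The true intercept is zero, but an intercept is always fitted. We write $\mathbf x_j\in\mathbb R^n$ for the $j$th column of the design and apply functions to vectors coordinatewise.

The log-likelihood of a mean vector is $\Lambda(\mu)=\sum_i(Y_i\log\mu_i-\mu_i)$, with $0\log0=0$. For $S\subset\{1,\dots,p\}$, let $\mathcal F_S$ be the closure in $[0,\infty)^n$ of the set of vectors $\exp(b_0\mathbf 1+\sum_{j\in S}b_j\mathbf x_j)$, and let $\hat\mu_S$ maximize $\Lambda$ over $\mathcal F_S$. This is the usual fit whenever the maximum likelihood estimate exists. With $\psi(u)=e^u-1-u$, the gain of a column $\mathbf x$ given the offset $\log\mu$ is
$$G(\mathbf x\mid\mu)=\sup_b\Lambda(\mu e^{b\mathbf x})-\Lambda(\mu)=\sup_b\Big\{b\langle \mathbf Y-\mu,\mathbf x\rangle-\sum_i\mu_i\psi(bx_i)\Big\}.\tag{1}$$
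For a fixed EBIC constant $\eta\ge0$, the procedure of Zheng et al. (2020) is as follows.

**The sequential conditioning algorithm**

1. **(Initialization)** Set $S_0=\emptyset$.
2. **(Repeat)** Form $S_{k+1}$ by adding to $S_k$ the index $j\notin S_k$ that maximizes $G(\mathbf x_j\mid\hat\mu_{S_k})$, and refit.
3. **(Stop)** Return $\widehat{\mathcal M}=S_k$ at the first $k$ for which $\Lambda(\hat\mu_{S_{k+1}})-\Lambda(\hat\mu_{S_k})<\tfrac12\log n+\eta\log p$.

Ties are broken by an independent, uniformly random ordering of the covariates. The linear and logistic versions use their own likelihoods in place of $\Lambda$.

## 3. Theoretical Properties

Limits are taken as $n\to\infty$, and $\|\cdot\|$ is the Euclidean norm. We use the following conditions.

(A) $p\ge n$ and $\tau\ge1$. The vector $\mathbf X_{\mathcal M}$ is centered Gaussian with unit variances. For a constant $\kappa\in(0,1]$, it can be written as $\mathbf V+\sqrt\kappa\,\mathbf Z$, where $\mathbf Z\sim N(0,I_s)$ is independent of $(\mathbf V,\mathbf X_{\mathcal M^c})$.

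(B) The covariates are independent. The active ones are $N(0,1)$, with $|\beta_j|=\tau/\sqrt s$. The inactive ones are either all $N(0,1)$ or all Student $t_\nu$ for a fixed $\nu>2$.

(C) $\tau^2/\log\log n\to\infty$ and $\tau^2\le\frac12\log n$. For constants $0<\sigma\le\frac12$ and $0<a<1$,
$$s=e^{\{\sigma+o(1)\}\tau^2},\qquad n=e^{\{a+o(1)\}\tau^2}s\log p .$$

Our guarantee uses only Condition (A). Its distributional part holds for every standardized Gaussian design whose covariance matrix has smallest eigenvalue at least $\kappa$. It also holds when the active block has this property and is independent of the inactive block, whose joint law is then arbitrary. Conditions (B) and (C) describe the setting in which we compare methods. Together they imply (A) with $\kappa=1$, and $\log p\ge n^{1/4}$ for large $n$. The $t_\nu$ covariates need not be standardized, because (1) is scale invariant.

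The first theorem shows that SC can trade additional steps for a smaller sample.

**THEOREM 3.1:** *Assume Condition (A), and let $\alpha\in[\frac12,1]$. There are constants $C_1,C_2$, depending only on $\kappa$ and $\eta$, with the following property. Suppose that*
$$n\ge C_1\tau^{11}e^{\{1/4+(\alpha-1/2)^2\}\tau^2}(s+\log n)\log p,\tag{2}$$
*and put $K=\lceil C_2\tau^8e^{(1-\alpha)^2\tau^2/2}(s+\log n)\rceil$. Then, with probability tending to 1, there is $k\le K$ such that*
$$S_k\subset\widehat{\mathcal M}\qquad\text{and}\qquad\sum_{j\notin S_k}\beta_j^2\le e^{-\alpha\tau^2}.$$
*In particular, $\mathcal M\subset S_k$ if $\min_{j\in\mathcal M}\beta_j^2>e^{-\alpha\tau^2}$. If $\eta>1$ and $\log n=o(\log p)$, then on the same event $|\widehat{\mathcal M}|=O(K+ne^{-\alpha^2\tau^2/2}/\log p)$.*

The proof follows the contraction scheme of Shalev-Shwartz et al. (2010). An entropy inequality satisfied by every Poisson fit takes the place of smoothness. Lower curvature comes only from observations with means above $e^{\alpha\tau^2}$, which are too numerous for $K$ wrong variables to fit.

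Marginal screening needs a much larger sample.

**THEOREM 3.2:** *Assume Conditions (B) and (C), with $a<\frac12+\sqrt{2\sigma}-\sigma$. With probability tending to 1, at least $p^{1-o(1)}$ inactive covariates outrank every active covariate. This holds both for the first-step criterion $G(\mathbf x_j\mid\hat\mu_\emptyset)$ and for the marginal likelihood $\Lambda(\hat\mu_{\{j\}})$.*

The bound on $a$ always exceeds $\frac12$, and it equals 1 when $\sigma=\frac12$. For $a>\frac14$, define
$$\alpha(a)=\min\Big\{1,\ \tfrac12+\sqrt{a-\tfrac14}\Big\},\qquad \zeta(a)=\tfrac12\{1-\alpha(a)\}^2 .$$
Combining the two theorems answers our question.

**COROLLARY 3.1:** *Assume Conditions (B) and (C), with $\frac14<a<\frac12+\sqrt{2\sigma}-\sigma$, and fix $\epsilon>0$. With probability tending to 1, the first variable selected by SC is inactive, and yet $\mathcal M\subset S_k\subset\widehat{\mathcal M}$ for some $k\le se^{\{\zeta(a)+\epsilon\}\tau^2}$. If $\eta>1$, the same bound holds for $|\widehat{\mathcal M}|$.*

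Without conditioning, the best active variable has rank $p^{1-o(1)}$. With conditioning, it enters within about $se^{\tau^2/8}$ steps. The offset that lets it in contains only covariates that are independent of the response and of every active covariate.

The next theorem shows that the exponents $\frac14$ and $\zeta(a)$ cannot be improved.

**THEOREM 3.3:** *Assume Conditions (B) and (C), with $t_\nu$ inactive covariates. For every $\eta\ge0$ and $\epsilon>0$, the following hold with probability tending to 1.*

*(i) If $a<\frac14$, then $\widehat{\mathcal M}\cap\mathcal M=\emptyset$.*

*(ii) If $\frac14<a<\frac12$, then the first $\lfloor se^{\{\zeta(a)-\epsilon\}\tau^2}\rfloor$ selected variables are all inactive.*

Thus SC passes from finding no active variable to finding all of them at $a=\frac14$. For $\frac14<a<\frac12$, the first and the last active variables both enter at steps of order $se^{\{\zeta(a)+o(1)\}\tau^2}$. The false positives that precede the first discovery outnumber the true model by an unbounded factor.

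A rough calculation explains the threshold. Suppose that noise has reduced each observation's contribution to the deviance to about $d$, so that the residuals have size about $\sqrt{dY_i}$. The best noise column can repair about $\log p$ observations and gains about $d\log p$. An active column draws on all residuals and gains about $d(\sum_i\sqrt{Y_i})^2/(s\sum_iY_i)$. So $s\log p$ competes with the effective sample size $n(E\sqrt{\mu^*})^2/E\mu^*=ne^{-\tau^2/4}$. For marginal screening, the corresponding quantity is $n(E\mu^*)^2/E\mu^{*2}=ne^{-\tau^2}$.

We close by comparing the three families at a fixed signal strength.

**PROPOSITION 3.1:** *Consider the linear, logistic or Poisson model under Condition (B), with Gaussian inactive covariates and fixed $\tau$. Let $\varrho=\operatorname{cor}(Y_i,\theta_i)$. Suppose that $s\to\infty$, $\log n=o(\log p)$ and $n\varrho^2/(2s\log p)\to\delta\in(0,\infty)$. The following hold with probability tending to 1.*

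*(i) If $\delta>1$, ranking by absolute sample covariance with $Y$ puts all active covariates first. If $\delta<1$, at least $p^c$ inactive covariates precede all of them, for some $c>0$.*

*(ii) In the linear and logistic models with $\delta<1$, SC selects no active covariate in its first $n$ steps, even if the stopping rule is ignored.*

In the Poisson model, $\varrho^2=\tau^2/(e^{\tau^2}-1+e^{-\tau^2/2})$. For large fixed $\tau$ and $s\ge\log n$, Theorem 3.1 therefore gives a range of $\delta<1$ in which SC finds all but a fraction $e^{-\tau^2/2}$ of the active variables in $O(s)$ steps. The other two families differ because $E(\theta_i\mid Y_i)$ is affine in $Y_i$, so the initial residual is already the best direction for screening.

## 4. Illustrative Examples

These examples are consequences of the theorems; we report no simulations.

*Example 1.* Take Condition (B) with $\tau^2=\frac12\log n$, $s=\lfloor n^{1/4}\rfloor$ and $\log p\sim n^b$. Then $\sigma=\frac12$ and $a=\frac32-2b$. Table 1 lists the outcomes.

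**Table 1.** *Behavior in Example 1, with probability tending to 1*

| Range of $b$ | Best marginal rank of an active variable | Outcome of SC |
|---|---|---|
| $\frac14<b\le\frac12$ | $p^{1-o(1)}$ | all found in $n^{1/4+o(1)}$ steps |
| $\frac12<b<\frac58$ | $p^{1-o(1)}$ | all found within $n^{1/4+\zeta(a)/2+o(1)}$ steps; sharp for $t_\nu$ noise |
| $\frac58<b<\frac34$ | $p^{1-o(1)}$ | none found, for $t_\nu$ noise |

*Example 2.* The autoregressive, equicorrelated and independent Gaussian designs of Zheng et al. (2020) satisfy the distributional part of Condition (A) with $\kappa=\frac13$, $\frac12$ and $1$, respectively. The growing largest eigenvalue of the equicorrelated design plays no role. For fixed $\tau\ge1$, (2) asks only that $n\gtrsim(s+\log n)\log p$.

## 5. Concluding Remarks

False positives are usually counted only as a cost of screening. For counts with a wide range, they also remove the observations that dominate the likelihood. This lowers the exponential factor in the sample size from as much as $e^{\tau^2}$ to $e^{\tau^2/4}$. In the setting of Theorem 3.3(ii), any rule that halted SC after $O(s)$ false positives would lose every active variable.

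The results have three limitations. The exponent $\frac14$ is exact over the designs in Condition (A), and is attained by $t_\nu$ noise for every fixed $\nu>2$, but we do not know the exact exponent for Gaussian noise. The lower bounds concern SC and not all procedures: under Condition (B), screening on the indicator of $Y>0$ avoids the exponential factor. Finally, the constants and powers of $\tau$ in (2) are not optimized, so the theorems do not say how large the effect is at moderate signal strengths.

## Supporting Information

Throughout, we write
$$l=\log n,\quad L=\log p,\quad m=EY=e^{\tau^2/2},\quad T=\sum_iY_i,\quad H^2(\mu,\mu')=\sum_i\big(\sqrt{\mu_i}-\sqrt{\mu_i'}\big)^2 .$$
The standard normal density and upper tail are $\phi$ and $\bar\Phi$, and $q_\gamma=\bar\Phi(\gamma\tau)$. We use the bound $\phi(t)\le(1+t)\bar\Phi(t)$ for $t\ge0$. Positive constants $c,C$ may change from line to line, $n$ is large, and "w.h.p." means with probability tending to 1. Under Condition (C), every fixed power of $l$ is $e^{o(\tau^2)}$. Lemmas 1–5 are proved in Part B.

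### A: Proofs of the main results

**Proof of Theorem 3.1.** *Step 1: upper curvature.* The following hold w.h.p.:
$$\max_{i,\,j\in\mathcal M}|X_{ij}|\le3\sqrt l,\qquad \max_{j\in\mathcal M}\sum_ie^{X_{ij}^2/8}\le2n,\qquad\sum_iY_i\log(e+Y_i)\le5\tau^3nm .$$
The first is a union bound. The second fails with probability $O(s/n)=o(1)$, by Chebyshev's inequality. For the third, the identity $E\{Yf(Y)\}=E\{\mu^*f(Y+1)\}$ and Jensen's inequality give
$$E\{Y\log(e+Y)\}\le E\{e^\theta(2+|\theta|)\}\le4\tau^2m.$$
Apply Markov's inequality along subsequences on which $\tau\to\infty$, and Chebyshev's along those on which $\tau$ is bounded.

Put $Q=56\tau^3nm$. Young's inequality $uv\le u\log u-u+e^v$ and Lemma 1(ii) give, for every $S$ and every $j\in\mathcal M$,
$$\sum_i\hat\mu_{S,i}X_{ij}^2\le8\Big(\sum_iY_i\log Y_i+2n\Big)\le Q.\tag{3}$$
Let $\Delta_k=\Lambda(\mu^*)-\Lambda(\hat\mu_{S_k})$. Then $\Delta_0\le\sum_iY_i\log Y_i-T\log(T/n)\le Q$. By (2), $m\le n^2$. Hence $T\le n^4$, and Lemma 3 applies to every fit.

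*Step 2: constants.* Put $\bar s=s+l$ and $R=e^{(1-\alpha)^2\tau^2/2}$, and define
$$\Gamma=\frac{\kappa nq_\alpha e^{\alpha\tau^2}}{32000\,\tau^2},\qquad U=\frac{\Gamma e^{-\alpha\tau^2}}4,\qquad\rho=\frac{\Gamma}{16Q\bar s}.$$
We have $cm/(\tau R)\le q_\alpha e^{\alpha\tau^2}\le m$. It follows that
$$\rho\ge\frac c{\tau^6R\bar s},\qquad U\ge c\tau^{-3}ne^{-\alpha^2\tau^2/2},\qquad\log(Q/U)\le C\tau^2.$$
Choose $C_2$ so that $\rho K\ge\log(Q/U)+1+\eta$. The exponential factor in (2) equals $Re^{\alpha^2\tau^2/2}$. We can therefore choose $C_1\ge1$ so that $U\ge20(K+1)L$. This also gives $nq_\alpha\ge200(K+1)L$.

*Step 3: lower curvature.* Let $B_k=\|\boldsymbol\beta_{\mathcal M\setminus S_k}\|$, and apply Lemma 2 with $\gamma=\alpha$ to models of size at most $K$. Since $\kappa\|\boldsymbol\beta\|^2\le\tau^2$, we have $w_S\le1/40$. Each index counted by the lemma thus contributes at least $e^{\alpha\tau^2}(1-e^{-w_S/2})^2\ge e^{\alpha\tau^2}w_S^2/5$ to $H^2(\hat\mu_S,\mu^*)$. Hence $H^2(\hat\mu_{S_k},\mu^*)\ge\Gamma B_k^2$, and Lemma 3 gives
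$$\Delta_k\ge\Gamma B_k^2/2-U\qquad(k\le K).\tag{4}$$

*Step 4: contraction.* Suppose that $k\le K$ and $\Delta_k>U$. By (4), $B_k^2\le4\Delta_k/\Gamma$. Let $\mathbf r=\mathbf Y-\hat\mu_{S_k}$. By Lemma 1(iii), $B_k>0$, and some $j\in\mathcal M\setminus S_k$ satisfies $|\langle\mathbf r,\mathbf x_j\rangle|\ge\Delta_k/(\sqrt{\bar s}B_k)$.

In (1), take $b$ with the sign of this inner product and with $|b|=tB_k/\sqrt{\bar s}$, where $t=\Gamma/(8Q)$. Then $|bX_{ij}|\le3t\tau/\sqrt\kappa\le1$. Since $\psi(u)\le u^2$ on $[-1,1]$, (3) gives
$$\Delta_k-\Delta_{k+1}\ge G(\mathbf x_j\mid\hat\mu_{S_k})\ge\frac{t\Delta_k-t^2B_k^2Q}{\bar s}\ge\rho\Delta_k .$$
This increment exceeds $\rho U\ge20(1+\eta)L$, so SC does not stop at step $k$.

Because $e^{-\rho K}Q<U$, the first index $k_*$ with $\Delta_{k_*}\le U$ is at most $K$, and $S_{k_*}\subset\widehat{\mathcal M}$. By (4), $B_{k_*}^2\le4U/\Gamma=e^{-\alpha\tau^2}$.

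*Step 5: final size.* Let $\hat k=|\widehat{\mathcal M}|$. Every accepted step gains at least $\eta L$. By Lemma 3,
$$(\hat k-k_*)\eta L\le\Delta_{k_*}-\Delta_{\hat k}\le U+\hat kL+9(\hat k+1)l .$$
If $\eta>1$ and $l=o(L)$, this gives $\hat k=O(K+U/L)$. Finally, $U\le ne^{-\alpha^2\tau^2/2}$. ∎

**Proof of Theorem 3.2.** Let $\bar Y=T/n$ and $\mathbf r=\mathbf Y-\bar Y\mathbf 1$. Since $G(\mathbf x_j\mid\hat\mu_\emptyset)\le\Lambda(\hat\mu_{\{j\}})-\Lambda(\hat\mu_\emptyset)$, it suffices to bound the right side above for active $j$ and the left side below for many inactive $j$.

*Active columns.* We have $\|\mathbf r\|_1\le2T$. By Lemma 4, $\|\mathbf r\|^2\le\sum_iY_i^2\le ClT^2e^{\tau^2}/n$. Also $e^{\tau^2}/n\le e^{-\tau^2}=o\{1/(ls)\}$. Lemma 4(iv) therefore gives $|\langle\mathbf r,\mathbf x_j\rangle|\le CT\sqrt{l/s}=o(T)$ for all $j\in\mathcal M$, w.h.p.

W.h.p., each active column also has at least $n/4$ entries above $\frac12$ and at least $n/4$ below $-\frac12$. For any $b_0$ and $b$, at least $n/4$ indices then satisfy $|b_0+bX_{ij}|\ge|b|/2$. As $\psi(u)\ge c\min(u^2,|u|)$ and $\langle\mathbf r,\mathbf 1\rangle=0$,
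$$\Lambda(\hat\mu_{\{j\}})-\Lambda(\hat\mu_\emptyset)\le\sup_b\big\{b\langle\mathbf r,\mathbf x_j\rangle-cT\min(b^2,|b|)\big\}\le CTl/s.\tag{5}$$

*Inactive columns.* The assumption on $a$ says that $(1+\sqrt{2\sigma})^2/2>a+2\sigma$. Choose $\gamma\in(1,1+\sqrt{2\sigma})$ and $\epsilon>0$ with
$$\gamma^2/2>a+2\sigma+2\epsilon,\qquad(\gamma-1)^2/2<\sigma-2\epsilon .$$
Let $J=\{i:\theta_i\ge\gamma\tau^2\}$. By Lemma 4, w.h.p. $r_i\ge e^{\gamma\tau^2}/2\ge10\bar Y$ on $J$, and
$$\sum_{i\in J}r_i\ge Te^{\epsilon\tau^2}/s,\qquad|J|\,se^{\epsilon\tau^2}=o(L).$$

Take $(u,w)=(\sqrt se^{\epsilon\tau^2/2},2\sqrt l)$ for Gaussian noise and $(u,w)=(n^2,n)$ for $t_\nu$ noise. Call an inactive column $\mathbf x$ good if $x_i\in[u,2u]$ on $J$, $|x_i|\le w$ off $J$, and $\sum_{i\notin J}r_ix_i\ge0$.

Condition on $(\boldsymbol\theta,\mathbf Y)$. For both laws, the first requirement has probability at least $\exp(-C|J|se^{\epsilon\tau^2})=p^{-o(1)}$. The other two are independent of it and, by symmetry, have joint probability at least $\frac14$. So w.h.p. there are $p^{1-o(1)}$ good columns. For each of them, taking $b=1/u$ in (1) gives
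$$G(\mathbf x\mid\hat\mu_\emptyset)\ge\sum_{i\in J}r_i-\psi(2)\bar Y|J|-Tw^2/u^2\ge\frac{Te^{\epsilon\tau^2}}{2s}-\frac Ts .$$
This exceeds the bound in (5). ∎

**Proof of Corollary 3.1.** The first selection is inactive by Theorem 3.2. For any fixed $\alpha\in(\frac12,\alpha(a))$, condition (2) holds for large $n$. Also $\beta_j^2=\tau^2/s>e^{-\alpha\tau^2}$ for $j\in\mathcal M$, because $\sigma\le\frac12<\alpha$. Theorem 3.1 with $\alpha$ close to $\alpha(a)$ gives the bound on $k$.

For the final size, fix such an $\alpha$, and repeat the proof of Theorem 3.1 with $K$ replaced by $K'=\lceil l^2K\rceil$ and $U$ by $U'=20(K'+1)L$. The requirement $nq_\alpha\ge200(K'+1)L$ still holds, because (2) holds with a factor $e^{c\tau^2}$ to spare. Also $\rho K'\ge l^2\ge\log Q+1+\eta$. The contraction in Step 4 therefore reaches $\Delta_k\le U'$ within $K'$ accepted steps. Since $l=o(L)$, Step 5 gives $|\widehat{\mathcal M}|=O(K')$ when $\eta>1$. ∎

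**Proof of Theorem 3.3.** Run SC on the inactive covariates alone for $n-1$ steps, without stopping. This auxiliary path is measurable with respect to the $\sigma$-field $\mathcal G$ of Lemma 4. We show that no active column wins along it, so that the actual path follows it.

Fix a step $0\le k\le n-1$ of the auxiliary path, with fit $\hat\mu$ and residual $\mathbf r$. Put $D_i=Y_i\log(Y_i/\hat\mu_i)-r_i$. This is the largest possible increase in the $i$th term of $\Lambda$. Taylor's theorem and comparison with the intercept-only fit give
$$r_i^2\le2D_i\max(Y_i,\hat\mu_i),\qquad\sum_iD_i\le Tl.\tag{6}$$
If $\sum_iD_i<1$, no further variable can pass the EBIC test. This happens by step $n-1$, when the model is almost surely saturated. Assume from now on that $\sum_iD_i\ge1$, and work on the events of Lemma 4(i)–(iii) and Lemma 5.

*Step 1: splitting the observations.* Let $J_0=\{i:\hat\mu_i>T/l^3\}$. Then $|J_0|\le l^3$, and $r_i\le-1$ on $J_0$ because $\max_iY_i\le n^{-1/5}T$. Put $\pi_i=\hat\mu_i/T$. Lemma 1(ii) and the bound $u\log u\ge-1$ give
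$$\log(n/l^3)\sum_{i\in J_0}\pi_i-1\le\sum_i\pi_i\log(n\pi_i)\le\sum_i\frac{Y_i}T\log\frac{nY_i}T\le0.8\,l .$$
Hence $\sum_{i\notin J_0}\hat\mu_i\ge T/10$.

Let $N=\lfloor L/l^2\rfloor$, so that $N\ge l^3$. Let $J_1$ index the $N$ largest $D_i$ outside $J_0$, and put
$$W=\sum_{i\in J_1}D_i,\qquad d=W/N .$$
Then $D_i\le d$ outside $J_0\cup J_1$. Moreover $W\ge n^{-3}$. Indeed, if $J_0=\emptyset$, then $W\ge1/n$. Otherwise, $\sum_ir_i=0$ and (6) give $1\le\sum_ir_i^+\le\sqrt{2nWT}$, and $T\le2n^{5/4}$.

*Step 2: the best inactive gain.* On $J_0\cup J_1$, set $v_i=\log(Y_i/\hat\mu_i)$ if $Y_i>0$, and $v_i=-n^3$ if $Y_i=0$. Set $v_i=0$ elsewhere. When $Y_i>0$, we have $-\log T\le v_i\le1+D_i$. So $\|\mathbf v\|_\infty\le n^3$ by (6).

Replacing $\hat\mu$ by $\hat\mu e^{\mathbf v}$ raises $\Lambda$ by at least $\sum_{J_0\cup J_1}D_i-Te^{-n^3}$. The new means sum to at most $2T$. Changing each $v_i$ by at most $2n^{-7}$ therefore changes $\Lambda$ by at most $CTn^{-7}$. By Lemma 5, some inactive $j$ has
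$$G(\mathbf x_j\mid\hat\mu)\ge\sum_{i\in J_0}D_i+W-n^{-5}\ge\sum_{i\in J_0}D_i+W/2.\tag{7}$$
This gain is positive, so $j$ has not yet been selected.

*Step 3: the active gains.* Fix $j\in\mathcal M$. By Lemma 4(iv), given $\mathcal G$, the entries $X_{ij}$ are independent, and each exceeds $\frac12$ with probability at least $\frac14$. Since $\sum_{i\notin J_0}\hat\mu_i^2\le T^2/l^3$, Hoeffding's inequality gives
$$\sum_{i\notin J_0}\hat\mu_i\,1\{X_{ij}\ge\tfrac12\}\ge T/100,$$
except with probability $e^{-cl^3}$. The same holds for $X_{ij}\le-\frac12$. As $\psi(u)\ge u^2/2$ for $u\ge0$, we get $\sum_{i\notin J_0}\hat\mu_i\psi(bX_{ij})\ge Tb^2/800$ for all $b$.

Let $\mathbf r'$ be $\mathbf r$ with its entries on $J_0$ set to zero. In (1), bound the terms in $J_0$ by $D_i$, and then apply Lemma 4(iv):
$$G(\mathbf x_j\mid\hat\mu)-\sum_{i\in J_0}D_i\le\frac{200\langle\mathbf r',\mathbf x_j\rangle^2}T\le\frac{Cl}T\Big(\frac{\|\mathbf r\|_1^2}s+\|\mathbf r'\|^2\Big).\tag{8}$$
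By a union bound over at most $n^2$ pairs $(j,k)$, (8) holds w.h.p. for all of them.

By (6), $\|\mathbf r'\|^2\le2WT/l^3+4dT$. Next, fix $\gamma\in[\frac12,1]$. Positive residuals occur only outside $J_0$. Outside $J_0\cup J_1$, they satisfy
$$r_i^+\le\min\big(Y_i,\sqrt{2dY_i}\big)\le(2d)^{1-\gamma}Y_i^\gamma .$$
Using Cauchy–Schwarz on $J_1$, and Lemma 4(iii) elsewhere,
$$\|\mathbf r\|_1=2\sum_ir_i^+\le2\sqrt{2WT}+2(2d)^{1-\gamma}\,l\,n\,e^{\gamma^2\tau^2/2}.$$
Substitute these bounds into (8), and use $W=Nd$ and $T\ge nm/2$. Uniformly in $j$ and $k$,
$$\frac1W\Big\{G(\mathbf x_j\mid\hat\mu)-\sum_{i\in J_0}D_i\Big\}\le o(1)+Cl^5\,\frac n{sL}\,d^{1-2\gamma}e^{(\gamma^2-1/2)\tau^2}.\tag{9}$$
Whenever the right side is below $\frac12$, (7) shows that an inactive column beats every active one.

*Step 4: part (i).* Take $\gamma=\frac12$. The last term in (9) is then $e^{\{a-1/4+o(1)\}\tau^2}\to0$, whatever the value of $d$. By induction, SC follows the auxiliary path until it stops.

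*Step 5: part (ii).* Fix $\gamma\in(\alpha(a),1)$, and consider steps $k$ with $200(k+1)L\le nq_\gamma$. On the auxiliary path, Lemma 2 applies with $w_S=1/40$. It supplies at least $nq_\gamma/4\ge N+|J_0|$ indices with $\mu_i^*\ge e^{\gamma\tau^2}$ and $|\log(\hat\mu_i/\mu_i^*)|\ge1/40$. By Lemma 4(ii), these indices have $|\log(\hat\mu_i/Y_i)|\ge1/100$, and so $D_i\ge ce^{\gamma\tau^2}$ by (6).

Thus $d\ge ce^{\gamma\tau^2}$, and the last term in (9) is at most
$$\exp\big[\{a-\tfrac14-(\gamma-\tfrac12)^2+o(1)\}\tau^2\big]\to0 .$$
So SC selects no active variable in its first $\lfloor nq_\gamma/(200L)\rfloor$ steps, and
$$nq_\gamma/(200L)=se^{\{a-\gamma^2/2+o(1)\}\tau^2}.$$
As $\gamma\downarrow\alpha(a)$, the exponent $a-\gamma^2/2$ tends to $\zeta(a)$. By Corollary 3.1, SC does not stop before selecting the active variables. ∎

**Proof of Proposition 3.1.** (i) Put $\xi_i=\theta_i/\tau$, and let $\mathbf u$ be the unit vector along $\mathbf Y-\bar Y\mathbf 1$. The Gaussian representation in Lemma 4(iv) holds in all three models. Together with the law of large numbers, it gives, uniformly over active $j$,
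$$|\langle\mathbf u,\mathbf x_j\rangle|=|\langle\mathbf u,\boldsymbol\xi\rangle|/\sqrt s+O_p(\sqrt l)=\sqrt{2\delta L}\,\{1+o_p(1)\}.$$
For inactive $j$, these inner products are independent $N(0,1)$ variables. Both claims follow from the Gaussian tail.

(ii) We use the change of measure behind strong converses in channel coding (Arimoto, 1973). Fix $j\in\mathcal M$. Let $E_j$ be the event that $j$ is selected within $n$ steps when SC is run on $j$ and the inactive covariates only. If $j$ is the first active variable selected in the first $n$ steps of the full run, then $E_j$ occurs. Let $P_0$ be the law with the same marginals under which $\mathbf x_j$ is independent of $\mathbf Y$. By exchangeability, $P_0(E_j)\le n/(p-s+1)$.

The likelihood ratio of the true law to $P_0$ is $\prod_if(X_{ij},Y_i)$. With orthonormal Hermite polynomials $h_k$, Mehler's formula gives
$$f(x,y)=\sum_{k\ge0}(\pm s^{-1/2})^kh_k(x)E\{h_k(\xi)\mid Y=y\}.$$
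Hence $\pm\sqrt s(f-1)\to xE(\xi\mid Y=y)$ in $L^2(P_0)$. In the linear and logistic models, $E(\xi\mid Y)$ is affine in $Y$, so the limit has squared norm $\varrho^2$.

For $t\in(0,1)$, the function $\{u^{1+t}-1-(1+t)(u-1)\}/(u-1)^2$ is bounded on $u\ge0$ and tends to $t(1+t)/2$ as $u\to1$. Therefore $E_0f^{1+t}=1+t(1+t)\{\varrho^2+o(1)\}/(2s)$. By Hölder's inequality,
$$P(E_j)\le(E_0f^{1+t})^{n/(1+t)}P_0(E_j)^{t/(1+t)}\le\exp\Big[tL\Big\{\delta-\frac1{1+t}+o(1)\Big\}\Big].$$
For small $t$, this is at most $p^{-c}$. Sum over the $s=p^{o(1)}$ active indices. ∎

### B: Lemmas and their proofs

We use a standard consequence of Sauer's lemma: $N$ weak affine inequalities in $d$ unknowns have at most $(N+1)^d$ truth patterns.

**LEMMA 1:** *For any $S$, let $\hat\mu=\hat\mu_S$ and $\mathbf r=\mathbf Y-\hat\mu$. Then:*

*(i) $\mathbf r$ is orthogonal to $\mathbf 1$ and to $\mathbf x_j$ for $j\in S$;*

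*(ii) $\sum_i\hat\mu_i\log\hat\mu_i=\sum_iY_i\log\hat\mu_i\le\sum_iY_i\log Y_i$;*

*(iii) $\Lambda(\mu^*)-\Lambda(\hat\mu)\le\sum_{j\in\mathcal M\setminus S}\beta_j\langle\mathbf r,\mathbf x_j\rangle$.*

*Proof.* Note that $\hat\mu_i=0$ only if $Y_i=0$. The set $\mathcal F_S$ is invariant under $\mu\mapsto\mu e^{t\mathbf x}$, for $\mathbf x=\mathbf 1$ or $\mathbf x=\mathbf x_j$ with $j\in S$. It is also invariant under $\mu\mapsto\mu^t$ for $t>0$. Differentiating $\Lambda$ along these curves gives (i) and the equality in (ii). The inequality in (ii) follows from $\Lambda(\hat\mu)\le\Lambda(\mathbf Y)$ and $\sum_i\hat\mu_i=T$. By Young's inequality and (ii),
$$\Lambda(\mu^*)=\langle\mathbf r,\boldsymbol\theta\rangle+\sum_i(\hat\mu_i\theta_i-e^{\theta_i})\le\langle\mathbf r,\boldsymbol\theta\rangle+\Lambda(\hat\mu).$$
Together with (i), this gives (iii). ∎

The next lemma applies the small-ball method (Mendelson, 2015) to the upper tail of the linear predictor.

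**LEMMA 2:** *Assume Condition (A). Let $\gamma\in[\frac12,1]$ and $200(k+1)L\le nq_\gamma$. Put $w_S=\sqrt\kappa\|\boldsymbol\beta_{\mathcal M\setminus S}\|/(40\tau)$. With probability at least $1-4p^{-3}$, for all $|S|\le k$ and all $\mu\in\mathcal F_S$, at least $nq_\gamma/4$ indices satisfy*
$$\theta_i\ge\gamma\tau^2\qquad\text{and}\qquad|\theta_i-\log\mu_i|\ge w_S.\tag{10}$$

*Proof.* Fix $S$ and finite coefficients for $\log\mu$. We first show that (10) has probability at least $q_\gamma/2$ for a single observation. This is clear if $w_S=0$. Otherwise, condition on $\mathbf V$, $\mathbf X_{\mathcal M^c}$ and $\mathbf Z_{\mathcal M\cap S}$. Then $\log\mu_i$ is fixed, and $\theta_i$ is normal with standard deviation $40\tau w_S$. Let $t$ be the standardized value of $\gamma\tau^2$, so that $E\bar\Phi(t)=q_\gamma$.

The second requirement in (10) removes an interval of standardized length $1/(20\tau)$. If $t\le4\tau$, the part of this interval above $t$ has probability at most $\phi(t^+)/(20\tau)\le\bar\Phi(t)/4$. If $t>4\tau$, it has probability at most $\bar\Phi(4\tau)\le q_\gamma/4$. Averaging over $t$ proves the claim.

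We now use the relative deviation inequality (Anthony and Shawe-Taylor, 1993). For a class of events with growth function $\Pi$,
$$P\Big\{\sup_E\frac{P(E)-P_n(E)}{\sqrt{P(E)}}>\epsilon\Big\}\le4\Pi(2n)e^{-n\epsilon^2/4}.$$
The events (10) have $\Pi(2n)\le(p+1)^k(4n+1)^{k+1}\le p^{3(k+1)}$. If $P(E)\ge q_\gamma/2$ and $P_n(E)<q_\gamma/4$, the ratio exceeds $\sqrt{q_\gamma/8}$. The failure probability is thus at most $4p^{3(k+1)}e^{-nq_\gamma/32}\le4p^{-3}$. The conclusion is a closed condition on $\mu$, so it extends to all of $\mathcal F_S$. ∎

The following likelihood ratio bound is in the style of Wong and Shen (1995). It is valid for any design.

**LEMMA 3:** *Let $p\ge n$. W.h.p., for all $k$, all $|S|=k$ and all $\mu\in\mathcal F_S$ with $\|\mu\|_\infty\le n^4$,*
$$\Lambda(\mu)-\Lambda(\mu^*)\le\min\big\{kL+9(k+1)l,\ \ 20(k+1)L-\tfrac12H^2(\mu,\mu^*)\big\}.$$

*Proof.* Condition on the design. By continuity, it suffices to treat $\mu$ with finite coefficients and $\|\mu\|_\infty\le2n^4$. Put $\bar\mu_i=\lceil n\mu_i\rceil/n$. Then $\Lambda(\mu)\le\Lambda(\bar\mu)+1$ and $H^2(\mu,\mu^*)\le2H^2(\bar\mu,\mu^*)+2$.

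The vector $\bar\mu$ is determined by the $2n^6$ inequalities $\log\mu_i\le\log(t/n)$, for $i\le n$ and $t=1,\dots,2n^5$. These are affine in the coefficients, so $\bar\mu$ takes at most $n^{7(k+1)}$ values for each $S$. For each value, the Poisson moment generating function gives
$$Ee^{\Lambda(\bar\mu)-\Lambda(\mu^*)}=1,\qquad Ee^{\{\Lambda(\bar\mu)-\Lambda(\mu^*)+H^2(\bar\mu,\mu^*)\}/2}=1 .$$
Put $u_k=kL+8(k+1)l$. By Markov's inequality and a union bound,
$$\Lambda(\bar\mu)-\Lambda(\mu^*)\le\min\{u_k,\ 2u_k-H^2(\bar\mu,\mu^*)\}$$
for all $k$, $S$ and $\bar\mu$, except with probability $2\sum_{k\ge0}n^{-(k+1)}\to0$. The result follows because $l\le L$. ∎

**LEMMA 4:** *Assume Conditions (B) and (C). Statements (i)–(iii) hold w.h.p.*

*(i) $nm/2\le T\le2nm$, $\max_i|\theta_i|\le\tau\sqrt{2l}$, and $\max_iY_i\le n^{-1/5}T$.*

*(ii) For fixed $\gamma\in[\frac12,2)$, there are $ne^{-\{\gamma^2/2+o(1)\}\tau^2}$ indices with $\theta_i\ge\gamma\tau^2$, and all of them have $|Y_i/\mu_i^*-1|\le1/100$.*

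*(iii) For fixed $\gamma\in[\frac12,1]\cup\{2\}$, $\sum_iY_i^\gamma\le l\,n\,e^{\gamma^2\tau^2/2}$.*

*(iv) Let $\mathcal G$ be generated by $\boldsymbol\theta$, $\mathbf Y$, the inactive columns and the tie-breaking order. For $j\in\mathcal M$,*
$$\mathbf x_j=\pm\boldsymbol\theta/(\tau\sqrt s)+\sqrt{1-1/s}\;\mathbf g_j,$$
*where $\mathbf g_j\sim N(0,I_n)$ is independent of $\mathcal G$. On the event in (i), each $\mathcal G$-measurable vector $\mathbf v$ satisfies*
$$|\langle\mathbf v,\mathbf x_j\rangle|\le\sqrt{2l/s}\,\|\mathbf v\|_1+3\sqrt l\,\|\mathbf v\|,$$
*except with conditional probability $2n^{-4}$.*

*Proof.* We have $EY^2\le2e^{2\tau^2}$, so $\operatorname{var}(T)/(nm)^2\le2e^{\tau^2}/n\to0$. The bound on $\theta_i$ is a union bound. A Poisson variable with mean $\mu$ has relative error above $1/100$ with probability at most $2e^{-c\mu}$, which is $o(1/n)$ when $\mu\ge m$. This gives the second claim of (ii).

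By stochastic domination, the same tail bound gives $\max_iY_i\le2e^{\tau\sqrt{2l}}$. Since $\tau^2\le l/2$, this is at most $2mn^{3/4}$, which completes (i). The count in (ii) is binomial with mean $nq_\gamma\ge n^{1-\gamma^2/4-o(1)}\to\infty$.

Part (iii) is Markov's inequality, with $EY^\gamma\le Ee^{\gamma\theta}$ for $\gamma\le1$ by Jensen's inequality. Part (iv) follows by regressing $X_j$ on $\theta$, since $Y$ depends on $\mathbf X$ only through $\theta$, and then applying the Gaussian tail bound. ∎

**LEMMA 5:** *Assume Conditions (B) and (C) with $t_\nu$ inactive covariates, and let $N=\lfloor L/l^2\rfloor$. W.h.p., for every $\mathbf v\in[-n^3,n^3]^n$ with at most $2N$ nonzero entries, some inactive $j$ satisfies $\|n^{-9}\mathbf x_j-\mathbf v\|_\infty\le2n^{-7}$.*

*Proof.* Round $\mathbf v$ to a vector $\mathbf v'$ on the grid $n^{-7}\mathbb Z^n$. There are at most $n^{CN}=p^{o(1)}$ such vectors. For each of them, it suffices to find an inactive column with $|X_{ij}-n^9v'_i|\le n^2$ for all $i$.

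The $t_\nu$ density decays polynomially, so each coordinate with $v_i'\ne0$ meets this requirement with probability at least $n^{-C}$. By Chebyshev's inequality, the remaining coordinates jointly meet it with probability at least $\frac12$. A given column therefore succeeds with probability at least $\frac12n^{-2CN}=p^{-o(1)}$. The columns are independent, so the total failure probability is at most $p^{o(1)}\exp\{-p^{1-o(1)}\}\to0$. ∎
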